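# Sharp fluctuation laws for hierarchical variational inequalities without strong monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical variational inequality for $I-S$ over the common fixed points of infinitely many mappings. All mappings are nonexpansive self-mappings of a closed convex subset of a ball of radius $R$ in a real Hilbert space, and no error bound is assumed. For an explicit viscosity scheme with power-type parameters, $(I-S)x_n$ converges strongly and has at most $\exp((2\pi+o(1))R/\varepsilon)$ fluctuations of size $\varepsilon$. When $S$ is a weak contraction whose gauge is convex, doubling and $o(t)$ at zero, we obtain the corresponding law for $x_n$ itself. On an infinite-dimensional ball, no convergent deterministic method that reads finitely many constraints per step can improve either leading term. In the same model, the least worst-case number of revisions needed to settle on a point with residual at most $\varepsilon$ is $\exp(\Theta(\sqrt{R/\varepsilon}))$. These results follow from a two-sided estimate valid for every convex nondecreasing modulus of monotonicity.

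## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the nearest point projection and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Given $B:C\to H$ and a closed convex set $D\subset C$, the variational inequality $\operatorname{VI}(D,B)$ asks for $x\in D$ with
$$\langle Bx,q-x\rangle\ge0,\qquad\forall q\in D.\tag{1.1}$$

The problem is called hierarchical when $D$ is known only as the solution set of another problem. Moudafi and Maingé [2] considered $B=I-S$ and $D=\operatorname{Fix}(T)$, with $S,T$ nonexpansive. In [3] they studied an explicit scheme that averages $S$, $T$ and a contraction $V$.

Ceng et al. [1] replaced $\operatorname{Fix}(T)$ by the common solution set $\Omega$ of infinitely many fixed point problems and finitely many equilibrium and inclusion problems. In its basic form, their system asks for $x^*\in\Omega$ with
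$$\langle (I-V)x^*,q-x^*\rangle\ge0,\qquad \langle (I-S)x^*,q-x^*\rangle\ge0,\qquad\forall q\in\Omega.\tag{1.2}$$
They prove strong convergence of a multistep extragradient scheme, assuming in particular that (1.2) is consistent and that $\|x_{n+1}-x_n\|\to0$. The limit is determined by the first inequality, which is strongly monotone. The second is harder, and is usually treated under growth conditions on the constraints; see [3, 4].

Without such conditions there is no uniform rate of convergence, since a constraint that has not yet been read may move the solution. One can still ask how *often* an approximation moves. The number of $\varepsilon$-fluctuations of a sequence, $J_\varepsilon(\{w_n\})$, is the supremum of those $J$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_J<j_J\quad\text{with}\quad\|w_{j_k}-w_{i_k}\|\ge\varepsilon\ \text{ for all }k.$$
A bound on $J_\varepsilon$ is stronger than a rate of metastability; see [5, 6].

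Körnlein [7] obtained rates of metastability in the strongly monotone case. Suzuki [8] proved convergence of viscosity methods with Meir–Keeler contractions, and Kohlenbach and Pinto [9] gave rates of metastability for them. For nested subspaces, related bounds on successive solutions are due to Feischl [10] for stable linear problems, and to Feischl and Niederkofler [11] for strongly monotone Lipschitz problems. Here we determine the growth of $J_\varepsilon$ when strong monotonicity fails.

Our standing assumptions are as follows.

(i) $C$ lies in the closed ball of radius $R$ about the origin.

(ii) $S,T_1,T_2,\dots$ are nonexpansive self-mappings of $C$, and $\Omega:=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$.

The problem is $\operatorname{VI}(\Omega,I-S)$. Its solutions need not be unique, but they all have the same *multiplier* $y^*=(I-S)x^*$.

We also consider weak contractions. A *gauge* is a convex function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(0)=0$, $0<\psi(t)\le t$ for $t>0$, $\psi(t)/t\to0$ as $t\to0$, and, for some $\kappa\ge1$,
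$$\psi(\theta t)\ge\theta^\kappa\psi(t)\qquad(0<\theta\le1,\ t\ge0).\tag{1.3}$$
We call $S$ a *$\psi$-contraction* if
$$\|Sx-Sx'\|^2\le\|x-x'\|^2-\psi(\|x-x'\|^2),\qquad x,x'\in C.\tag{1.4}$$

We prove three worst-case laws as $\varepsilon\to0$.

| Quantity | Logarithm of the optimal count |
|---|---|
| $\varepsilon$-fluctuations in approximating $y^*$ | $(2\pi+o(1))R/\varepsilon$ |
| $\varepsilon$-fluctuations in approximating $x^*$, for a $\psi$-contraction | $(1+o(1))E_\psi(\varepsilon)$ |
| Revisions before settling on $w$ with $\lVert w-P_\Omega Sw\rVert\le\varepsilon$ | $\Theta(\sqrt{R/\varepsilon})$ |

Here $E_\psi$ is defined in (2.5) and has the order of $\int_\varepsilon^1\psi(r^2)^{-1/2}\,dr$. The lower bounds hold on an infinite-dimensional ball, for deterministic methods that read finitely many $T_n$ per step. The first two upper bounds are attained by an explicit scheme of Maingé–Moudafi type. The third uses exact solutions of strongly monotone subproblems.

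All three laws come from Theorem 3.1, which counts the separated solutions that a monotone operator can have along a decreasing sequence of convex sets.

## 2 Preliminaries

Logarithms are natural. We use the following standard facts from [12]:

- A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.
- If $T$ is nonexpansive, then $I-T$ is monotone and demiclosed at $0$.
- Projections are firmly nonexpansive, and $P_{D_n}\to P_{\cap D_n}$ pointwise for decreasing closed convex sets with nonempty intersection.

### 2.1 Nonexpansive type mappings

Put $B=I-S$. Inequality (1.4) is equivalent to
$$\langle Bx-Bx',x-x'\rangle\ge\tfrac12\psi(\|x-x'\|^2)+\tfrac12\|Bx-Bx'\|^2.\tag{2.1}$$
With $\psi=0$, it expresses nonexpansivity. The solution set of $\operatorname{VI}(\Omega,B)$ is $\operatorname{Fix}(P_\Omega S)$, which is nonempty. For two solutions the left side of (2.1) is nonpositive. Hence the multiplier is unique, and so is the solution when $S$ is a $\psi$-contraction.

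**Lemma 2.1** (Kirszbraun; Grünbaum and Zarantonello [13]) *Let $k$ be concave and nondecreasing on $[0,\infty)$, with $k(0)=0$. A mapping $f$ from a subset of $H$ into $H$ satisfying $\|fx-fx'\|^2\le k(\|x-x'\|^2)$ extends to $H$ with the same inequality.*

This applies to $k(t)=t$ and to $k(t)=t-\psi(t)$.

Fix $\lambda_n\in(0,\bar\lambda]$ with $\bar\lambda<1$. The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$

**Lemma 2.2** ([14]) *The mappings $W_n$ are nonexpansive and converge pointwise to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\Omega$.*

The recursion also gives $\|W_{n+1}x-W_nx\|\le2R\bar\lambda^{n+1}$, so the convergence is uniform and geometric.

### 2.2 Mixed equilibrium problems and inclusions

Under the hypotheses of [1, Theorem 3.1], each equilibrium problem, inclusion and variational inequality defining the feasible set there has the same solutions as a nonexpansive forward–backward mapping has fixed points. Likewise, a $\xi$-strict pseudocontraction $T$ has the same fixed points as the nonexpansive mapping $\xi I+(1-\xi)T$. These constraints can therefore be included among the $T_n$.

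### 2.3 Monotone operators and chains

**Definition 2.1** A sequence of pairs $(x_i,y_i)$ in a Hilbert space is a *chain* if
$$\langle y_i,x_j-x_i\rangle\ge0\qquad(i<j).\tag{2.2}$$
A *modulus* is a continuous convex function $\phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable. The sequence *has modulus $\phi$* if
$$\langle y_i-y_j,x_i-x_j\rangle\ge\phi(\|x_i-x_j\|^2,\|y_i-y_j\|^2)\qquad(i\ne j).$$

For example, if $x_i$ solves $\operatorname{VI}(D_i,B)$ and the sets $D_i$ decrease, then $(x_i,Bx_i)$ is a chain. By (2.1), the moduli relevant to our problem are $Y/2$ and
$$\phi_\psi(X,Y)=\tfrac12(\psi(X)+Y).$$

Fix radii $R,M>0$ and a point $(X_0,Y_0)\in[0,2R^2]\times[0,2M^2]$ with $\phi_0:=\phi(X_0,Y_0)>0$. Let $\mathcal N=\mathcal N(X_0,Y_0)$ be the supremum of the lengths of chains with modulus $\phi$, in arbitrary real Hilbert spaces, such that
$$\|x_i\|\le R,\quad\|y_i\|\le M,\quad\|x_i-x_j\|^2\ge X_0,\quad\|y_i-y_j\|^2\ge Y_0\qquad(i\ne j).$$

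A *monotone path* is a Lipschitz curve $(X(t),Y(t))$ with nondecreasing coordinates. Put
$$\mathcal L=\mathcal L(X_0,Y_0)=\sup\int\frac{\sqrt{X'Y'}}{\phi(X,Y)}\,dt,\qquad\Lambda=\log\Big(e+\frac{MR}{\phi_0}\Big),\tag{2.3}$$
where the supremum is over monotone paths in $[X_0,2R^2]\times[Y_0,2M^2]$. Thus $\mathcal L$ is the greatest length of such a path in the Lorentzian metric $dX\,dY/\phi^2$.

On an arc with increments $\Delta X,\Delta Y$, the Cauchy–Schwarz inequality gives $\int\sqrt{X'Y'}\le\sqrt{\Delta X\Delta Y}$. For $\phi=Y/2$ it gives
$$\mathcal L=2\sqrt{(2R^2-X_0)\big(Y_0^{-1}-(2M^2)^{-1}\big)},\tag{2.4}$$
the supremum being attained when $X'$ is proportional to $Y'/Y^2$.

**Lemma 2.3** *Suppose that $\phi(0,0)=0$ and that a chain with modulus $\phi$ satisfies $\|x_i\|\le R$ and $\|y_i\|\le M$. Then, whenever the right sides are defined,*
$$J_\varepsilon(\{x_i\})\le\mathcal N(\varepsilon^2/2,0),\qquad J_\varepsilon(\{y_i\})\le\mathcal N(0,\varepsilon^2/2).$$

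*Proof* Given fluctuations $(i_k,j_k)$, choose $n_k\in\{i_k,j_k\}$ uniformly and independently. Regard $x_{n_k}$ and $y_{n_k}$ as elements of the Hilbert space of square-integrable random vectors. They form a chain because $n_k\le n_l$ for $k<l$, and this chain has modulus $\phi$ by Jensen's inequality. The fluctuating coordinate has variance at least $\varepsilon^2/4$ for each $k$. By independence, its squared distances are at least $\varepsilon^2/2$. ∎

### 2.4 Technical lemmas

The next lemma uses the known square-root factorization of the triangular matrix of ones; see, e.g., [15].

**Lemma 2.4** *Let $p,q\ge0$ and $b>0$. There are an integer $n\ge1$ with $\log n\ge\pi\sqrt{pq}/(2b)-5$ and vectors $u_i,v_i$, $1\le i\le n$, such that*
$$\|u_i\|^2\le p/2,\quad\|v_i\|^2\le q/2,\quad\|u_i-u_j\|^2\le p,\quad\|v_i-v_j\|^2\le q,$$
*and $\langle v_i,u_j\rangle$ equals $0$ for $i\le j$ and $-b$ for $i>j$.*

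*Proof* Put $t=\pi\sqrt{pq}/(2b)-\pi-1$. If $t<0$, take $n=1$ and zero vectors. Otherwise take $n=\lfloor e^t\rfloor$.

Let $c_l=4^{-l}\binom{2l}{l}$ for $l\ge0$ and $c_l=0$ for $l<0$. Then $\sum_lc_lc_{m-l}=1$ for $m\ge0$, and $c_l^2\le1/(\pi l)$ for $l\ge1$. The vectors
$$\tilde u_j=(c_{l-j})_{l=1}^n,\qquad\tilde v_i=(c_{i-1-l})_{l=1}^n$$
have nonnegative coordinates, and $\langle\tilde v_i,\tilde u_j\rangle=\mathbf 1_{i>j}$. Their squared norms are at most
$$g:=1+(1+\log n)/\pi\le\sqrt{pq}/(2b).$$
Take $u_j=\sqrt{p/(2g)}\,\tilde u_j$ and $v_i=-b\sqrt{2g/p}\,\tilde v_i$. ∎

A *seed* is a finite sequence $(u_i,v_i)$ with modulus $\phi$ such that
$$\|u_i\|^2\le X_0/2,\qquad\|v_i\|^2\le Y_0/2,\qquad\langle v_i,u_j\rangle=0\quad(i\le j).$$

**Lemma 2.5** *For every seed and every $\delta\in(0,1)$, there is a finite-dimensional chain with modulus $\phi$ and radii $R,M$ that consists of $N$ consecutive groups, where*
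$$\log N\ge\tfrac\pi2e^{-\delta}(\mathcal L-3)-5(1+\Lambda/\delta).$$
*Each group is a translate of an isometric copy of the seed. The copies are orthogonal to one another and to all the translation vectors.*

*Proof* Choose a monotone path starting at $(X_0,Y_0)$ whose integral is at least $\mathcal L-1$. Discard the part where $\phi>MR$, which contributes at most $2$. Cut the rest into $m\le1+\Lambda/\delta$ arcs, on each of which $\phi$ grows by a factor of at most $e^\delta$. Let $(X_k,Y_k)$ be the end of arc $k$ and put $b_k=\phi(X_k,Y_k)$. Then
$$\sum_{k=1}^m\frac{\sqrt{(X_k-X_{k-1})(Y_k-Y_{k-1})}}{b_k}\ge e^{-\delta}(\mathcal L-3).$$

Apply Lemma 2.4 to $X_k-X_{k-1}$, $Y_k-Y_{k-1}$ and $b_k$. Call the resulting $n_k$ pairs $(u_i^k,v_i^k)$ the block of level $k$. The seed is the block of level $0$.

Order the words $\iota=(i_m,\dots,i_0)$ lexicographically. For each level $k$ and each prefix $(i_m,\dots,i_{k+1})$, take a separate copy of the block of level $k$, with all copies mutually orthogonal. Define
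$$x_\iota=\sum_{k=0}^mu^k_{i_k},\qquad y_\iota=\sum_{k=0}^mv^k_{i_k},$$
taking each term from the copy belonging to its prefix. Then $\|x_\iota\|^2\le X_m/2\le R^2$ and $\|y_\iota\|^2\le M^2$, and $\langle y_\iota,x_\iota\rangle=0$.

If $k$ is the highest level at which $\iota$ and $\iota'$ differ, then $\langle y_\iota,x_{\iota'}\rangle=\langle v^k_{i_k},u^k_{i'_k}\rangle$. This vanishes for $\iota<\iota'$, which proves (2.2). If $k\ge1$, then
$$\langle y_\iota-y_{\iota'},x_\iota-x_{\iota'}\rangle=b_k,\qquad\|x_\iota-x_{\iota'}\|^2\le X_k,\qquad\|y_\iota-y_{\iota'}\|^2\le Y_k,$$
so the modulus inequality holds. If $k=0$, it is inherited from the seed. Finally, $N=n_1\cdots n_m$. ∎

For a gauge $\psi$ and $0<\varepsilon<1$, define
$$E_\psi(\varepsilon)=\pi\sup\int\frac{\sqrt{X'Y'}}{\psi(X)+Y}\,dt,\tag{2.5}$$
the supremum being over monotone paths in $[\varepsilon^2/2,1]\times[0,1]$.

**Lemma 2.6** *As $\varepsilon\to0$, the following hold.*

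(a) *$E_\psi(\varepsilon)\asymp\int_\varepsilon^1\psi(r^2)^{-1/2}dr$. In particular, $E_\psi(\varepsilon)/\log(1/\varepsilon)\to\infty$.*

(b) *For the modulus $\phi_\psi$, fixed radii and $0\le Y_0=o(\psi(\varepsilon^2))$, we have $\frac\pi2\mathcal L(\varepsilon^2/2,Y_0)\sim E_\psi(\varepsilon)$.*

(c) *For fixed $\theta\in(0,1)$, we have $E_\psi(\theta\varepsilon)\le\theta^{-2\kappa}E_\psi(\varepsilon)+O(1)$.*

*Proof* (a) Take $X=t$ and $Y=\int_0^t\psi(u)u^{-1}du$ for $\varepsilon^2\le t\le1$. Convexity gives $Y\le\psi(t)$, so $E_\psi(\varepsilon)\ge\pi\int_\varepsilon^1\psi(r^2)^{-1/2}dr$. Conversely, an arc with $t\le X\le2t$ contributes at most
$$\sqrt t\,\Big(\int_0^\infty\frac{dY}{(\psi(t)+Y)^2}\Big)^{1/2}=\sqrt{t/\psi(t)}$$
to the integral in (2.5). Sum over dyadic values of $t$ and use (1.3). The last assertion follows from $\psi(t)=o(t)$.

(b) Outside any fixed neighbourhood of the origin, $\phi_\psi$ is bounded away from zero. Hence changing the upper corner of the rectangle changes the supremum by $O(1)$. Translating a path by $(0,Y_0)$ multiplies the denominator by a factor between $1$ and $1+Y_0/\psi(\varepsilon^2/2)=1+o(1)$.

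(c) Dilate a path by $\theta^{-2}$. The numerator increases, and by (1.3) the denominator grows by a factor of at most $\theta^{-2\kappa}$. The part leaving the unit square contributes $O(1)$. ∎

**Lemma 2.7** (Chung [16]) *Let $0<r<1$ and $s,c,K>0$. If $0\le d_n\le K$ and $d_{n+1}\le(1-cn^{-r})d_n+Kn^{-r-s}$ for all $n$, then $d_n\le K'n^{-s}$, where $K'$ depends only on $r,s,c,K$.*

**Lemma 2.8** (Riesz's rising sun lemma) *Let $f:\mathbb R\to\mathbb R$ be bounded, continuous and nondecreasing, and let $c>0$. The set of $s$ for which $f(s+u)-f(s)>cu$ for some $u>0$ has measure at most $(\sup f-\inf f)/c$.*

## 3 Main results

We first estimate the length of chains, and then apply the estimate to the hierarchical problem.

**Theorem 3.1** *There is an absolute constant $K$ such that, for every modulus $\phi$, all data $R,M,X_0,Y_0$ as in Section 2.3, and every $\delta\in(0,1)$,*
$$\Big|\log\mathcal N-\frac\pi2\mathcal L\Big|\le\delta\mathcal L+K\delta^{-2}\Lambda.$$
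*In particular, $\log\mathcal N\sim\frac\pi2\mathcal L$ whenever $\mathcal L/\Lambda\to\infty$.*

*Proof* For the lower bound, apply Lemma 2.5 to a seed consisting of one pair $u\perp v$, with $\|u\|^2=X_0/2$ and $\|v\|^2=Y_0/2$. Orthogonality of the copies gives the required separation.

For the upper bound, rescale the two coordinates so that $R=M=1$. This leaves $\mathcal N$, $\mathcal L$ and $\Lambda$ unchanged. Consider an admissible chain of length $N$. Deleting a point if necessary, we may assume that $N\ge3$ is odd. Then $e^{-\Lambda}\le\phi_0\le4$. It suffices to prove, for $0<\delta\le1/2$, that
$$\log N\le\big(\tfrac\pi2+O(\delta)\big)\mathcal L+O(\delta^{-2}\Lambda),\tag{3.1}$$
with absolute implied constants. Put
$$\tau=\delta e^{-2\Lambda}/20,\qquad s_0=\log(1/\tau),\qquad w=1/\delta.$$
We may assume that $\log N>3s_0+w$, since otherwise (3.1) is immediate.

**Step 1.** *Averages at a given scale.*

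Extend the sequences periodically with period $N$. In the complexified space, write
$$x_j=\sum_\xi\hat x_\xi e^{\mathrm ij\xi},\qquad y_j=\sum_\xi\hat y_\xi e^{\mathrm ij\xi},\qquad\xi\in\tfrac{2\pi}N\mathbb Z\cap(-\pi,\pi).$$
For $\xi\ne0$, put $p_\xi=\|\hat x_\xi\|^2$, $q_\xi=\|\hat y_\xi\|^2$ and $\sigma_\xi=-\log|\tan(\xi/2)|$. The sums below omit $\xi=0$. Parseval's identity gives $\sum p_\xi\le1$ and $\sum q_\xi\le1$. Define
$$F(s)=\sum p_\xi\big(1+\tanh(s-\sigma_\xi)\big),\qquad G(s)=\sum q_\xi\big(1+\tanh(s-\sigma_\xi)\big),$$
$$A(s)=\sum\sqrt{p_\xi q_\xi}\,\operatorname{sech}(s-\sigma_\xi).$$
Then $F$ and $G$ are nondecreasing, $F,G\le2$, and $A\le1$.

Given $s>0$, let $\lambda=e^{-s}$ and $r=(1-\lambda)/(1+\lambda)$. Choose $i$ uniformly in $\{1,\dots,N\}$. Independently choose $h\ge1$ with $\mathbb P(h=l)=(1-r)r^{l-1}$, and put $j=i+h$. Then $\mathbb Eh\le e^s$. With $\zeta=\tan(\xi/2)$,
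$$1-\mathbb Ee^{\mathrm ih\xi}=\frac{1-e^{\mathrm i\xi}}{1-re^{\mathrm i\xi}}=(1+\lambda)\frac{\zeta^2-\mathrm i\lambda\zeta}{\lambda^2+\zeta^2}.$$
The real part gives
$$\mathbb E\|x_j-x_i\|^2=(1+\lambda)F(s),\qquad\mathbb E\|y_j-y_i\|^2=(1+\lambda)G(s).\tag{3.2}$$
Periodicity and the imaginary part give
$$\mathbb E\langle y_i+y_j,x_j-x_i\rangle=\mathbb E\big[\langle y_i,x_j\rangle-\langle y_j,x_i\rangle\big]\le(1+\lambda)A(s).\tag{3.3}$$

**Step 2.** *One inequality for each scale.*

Let $s_0\le s\le\log N-s_0$. Then $\lambda\le\tau$ and $\mathbb P(j>N)\le\mathbb Eh/N\le\tau$. The random variables on the left of (3.2) and (3.3) are bounded by $4$ in absolute value. Conditioning on $j\le N$ therefore changes their means by at most $8\tau$.

Let $\bar X(s)$ and $\bar Y(s)$ be the conditional means of the two squared distances. Then
$$\bar X(s)\ge X_0,\qquad|\bar X(s)-F(s)|\le10\tau,\tag{3.4}$$
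and likewise for $\bar Y$, $Y_0$ and $G$. For $i<j\le N$, condition (2.2) gives
$$\langle y_i+y_j,x_j-x_i\rangle\ge\langle y_j-y_i,x_j-x_i\rangle.$$
Jensen's inequality and (3.3) now yield
$$\phi(\bar X(s),\bar Y(s))\le A(s)+9\tau.\tag{3.5}$$

For every real $s$, define
$$X^*(s)=X_0+\big(F(s)-F(s_0)-20\tau\big)_+,\qquad Y^*(s)=Y_0+\big(G(s)-G(s_0)-20\tau\big)_+.$$
By (3.4), $F(s_0)\ge X_0-10\tau$. Hence $X^*\le2$ everywhere, and $X^*\le\bar X$ on $[s_0,\log N-s_0]$. The same holds for $Y^*$. The function
$$\Phi(s)=\min\{4,\phi(X^*(s),Y^*(s))\}$$
is continuous and nondecreasing, with values in $[\phi_0,4]$.

If $s\ge2s_0+w$, the frequencies with $\sigma_\xi<s_0+w$ contribute at most $2\tau$ to $A(s)$. Number the other frequencies so that
$$s_0+w\le\sigma_1\le\dots\le\sigma_m.$$
Since $11\tau\le\delta\phi_0$, it follows from (3.5) that
$$(1-\delta)\Phi(s)\le\sum_{k=1}^m\sqrt{p_kq_k}\,\operatorname{sech}(s-\sigma_k),\qquad2s_0+w\le s\le\log N-s_0.\tag{3.6}$$

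**Step 3.** *Integration over the scales.*

Call $s$ regular if $\Phi(s+u)\le e^{\delta^2u}\Phi(s)$ for all $u\ge0$. By Lemma 2.8 applied to $\log\Phi$, the remaining points have measure at most $\delta^{-2}\log(4/\phi_0)=O(\delta^{-2}\Lambda)$. For regular $s$,
$$\Phi(\sigma_k+w)\le e^\delta e^{\delta^2|s-\sigma_k|}\Phi(s).$$
Divide (3.6) by $\Phi(s)$ and integrate over the regular points of its interval. Since
$$\int_{\mathbb R}e^{\delta^2|u|}\operatorname{sech}u\,du=\pi+O(\delta^2),$$
we obtain
$$\log N\le(\pi+O(\delta))\,\Sigma+O(\delta^{-2}\Lambda),\qquad\Sigma:=\sum_{k=1}^m\frac{\sqrt{p_kq_k}}{\Phi(\sigma_k+w)}.\tag{3.7}$$

**Step 4.** *Comparison with a monotone path.*

Put $\theta=\tanh w$ and
$$X_k=X_0+\Big(2\theta\sum_{l\le k}p_l-20\tau\Big)_+,\qquad Y_k=Y_0+\Big(2\theta\sum_{l\le k}q_l-20\tau\Big)_+.$$
For $l\le k$, we have $\tanh(\sigma_k+w-\sigma_l)-\tanh(s_0-\sigma_l)\ge2\theta$. Therefore $X_k\le X^*(\sigma_k+w)\le2$, and similarly for $Y_k$. Consequently,
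$$\Phi(\sigma_k+w)\ge\min\{4,\phi(X_k,Y_k)\}\ge\phi_0.$$

Let $\Delta X_k=X_k-X_{k-1}$ and $\Delta Y_k=Y_k-Y_{k-1}$. Write $2\theta p_k=\Delta X_k+e_k$ and $2\theta q_k=\Delta Y_k+e'_k$. The errors are nonnegative, and each family sums to at most $20\tau$. Moreover,
$$2\theta\sqrt{p_kq_k}\le\sqrt{\Delta X_k\Delta Y_k}+\sqrt{2e_kq_k}+\sqrt{2p_ke'_k}.$$
Summed over $k$, the last two terms give at most $2\sqrt{40\tau}\le3\phi_0$. Also, $\sum\sqrt{\Delta X_k\Delta Y_k}\le2$. Thus
$$2\theta\Sigma\le\sum_{k=1}^m\frac{\sqrt{\Delta X_k\Delta Y_k}}{\phi(X_k,Y_k)}+4\le\mathcal L+4.$$
For the last inequality, use the polygonal path through the points $(X_k,Y_k)$ and the monotonicity of $\phi$. Since $1/\theta=1+O(\delta)$, inequality (3.7) gives (3.1). ∎

We now turn to an explicit scheme. Let $V:C\to C$ be a contraction with coefficient $\rho<1$. Starting from $x_1\in C$, define
$$x_{n+1}=\alpha_n\big(\beta_nVx_n+(1-\beta_n)Sx_n\big)+(1-\alpha_n)W_nx_n,\tag{3.8}$$
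where
$$\alpha_n=(n+1)^{-a},\qquad\beta_n=(n+1)^{-b},\qquad a,b>0,\quad a+b<1.$$
Up to a change of parameters, this is the scheme of [3] with $W_n$ in place of $T$.

**Theorem 3.2** *Assume (i) and (ii), and let $\{x_n\}$ be generated by (3.8).*

(a) *The sequence $(I-S)x_n$ converges strongly to $y^*$, and*
$$J_\varepsilon(\{(I-S)x_n\})\le\exp\big((2\pi+o(1))R/\varepsilon\big).$$

(b) *If $S$ is a $\psi$-contraction for a gauge $\psi$, then $x_n$ converges strongly to $x^*$, and*
$$J_\varepsilon(\{x_n\})\le\exp\big((1+o(1))E_\psi(\varepsilon)\big).$$

*Here $\varepsilon\to0$, and the error terms depend only on $R,a,b,\rho,\bar\lambda$ and, in (b), on $\psi$.*

*Proof* Write $B=I-S$, and put $\psi=0$ in case (a). Implied constants depend only on the listed data.

**Step 1.** *The implicit approximations form a chain.*

Choose a fixed point $z_n$ of $\alpha_nS+(1-\alpha_n)W$. With $t_n=\alpha_n/(1-\alpha_n)$, we have $(I-W)z_n=-t_nBz_n$. For $n<k$, monotonicity of $I-W$ gives
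$$(t_n-t_k)\langle Bz_n,z_k-z_n\rangle\ge t_k\langle Bz_k-Bz_n,z_k-z_n\rangle\ge0.$$
Thus $(z_n,Bz_n)$ is a chain with modulus $\phi_\psi$ and radii $R,2R$.

For a solution $x^*$, monotonicity of $I-W$ also gives $\langle Bz_n,x^*-z_n\rangle\ge0$. By (2.1),
$$\psi(\|z_n-x^*\|^2)+\|Bz_n-y^*\|^2\le2\langle y^*,x^*-z_n\rangle.\tag{3.9}$$
Since $(I-W)z_n\to0$, every weak cluster point of $z_n$ belongs to $\Omega$. The right side of (3.9) therefore has nonpositive upper limit, and the left side tends to $0$.

**Step 2.** *The iterates follow this chain.*

The mapping in (3.8) has Lipschitz constant at most $1-(1-\rho)\alpha_n\beta_n$. Consecutive mappings differ uniformly by $O(n^{-1-a})$. Lemma 2.7 gives $\|x_{n+1}-x_n\|=O(n^{b-1})$. Put $c=\min\{b,1-a-b\}>0$. Rearranging (3.8) yields
$$\|\alpha_nBx_n+(1-\alpha_n)(I-W)x_n\|=O(\alpha_nn^{-c}).$$
The expression inside the norm vanishes at $z_n$. Take the inner product of the difference with $x_n-z_n$, and use (2.1) and monotonicity of $I-W$. This gives
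$$\psi(\|x_n-z_n\|^2)+\|Bx_n-Bz_n\|^2=O(n^{-c}).\tag{3.10}$$
Together with Step 1, this proves both convergence assertions.

**Step 3.** *Counting fluctuations.*

Fix $\theta\in(0,1)$. The relevant error is $\|Bx_n-Bz_n\|$ in (a) and $\|x_n-z_n\|$ in (b). By (3.10), and (1.3) in case (b), it is at most $(1-\theta)\varepsilon/2$ from some index $n_0$ with $\log n_0=O(\log(1/\varepsilon))$. Lemma 2.3 bounds the two fluctuation counts by
$$n_0+\mathcal N(0,\theta^2\varepsilon^2/2)\qquad\text{and}\qquad n_0+\mathcal N(\theta^2\varepsilon^2/2,0),$$
respectively. In both cases $\Lambda=O(\log(1/\varepsilon))$.

In (a), formula (2.4) gives $\mathcal L\le4R/(\theta\varepsilon)$. In (b), Lemma 2.6 gives
$$\tfrac\pi2\mathcal L\le(\theta^{-2\kappa}+o(1))E_\psi(\varepsilon),\qquad\log(1/\varepsilon)=o(E_\psi(\varepsilon)).$$
Apply Theorem 3.1, let $\varepsilon\to0$, and then let $\delta\to0$ and $\theta\to1$. ∎

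To state optimality, fix $C$ and call $(S,\{T_n\})$ satisfying (ii) a *problem*. A *method* assigns a sequence of outputs to each problem, subject to one restriction. For each problem and each $k$, there is an $m$ such that changing $T_{m+1},T_{m+2},\dots$ does not change the first $k$ outputs. A method may know $S$ completely and perform arbitrary computations.

**Theorem 3.3** *Let $H$ be infinite-dimensional and let $C$ be its closed ball of radius $R$ about the origin. As $\varepsilon\to0$, the following hold, with error terms independent of the method.*

(a) *If a method converges strongly to $y^*$ on every problem, then on some problem, depending on $\varepsilon$, it has at least $\exp((2\pi-o(1))R/\varepsilon)$ fluctuations of size $\varepsilon$.*

(b) *Let $\psi$ be a gauge. If a method converges strongly to $x^*$ whenever $S$ is a $\psi$-contraction, then on some such problem, depending on $\varepsilon$, it has at least $\exp((1-o(1))E_\psi(\varepsilon))$ fluctuations of size $\varepsilon$.*

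*Proof* **Step 1.** *Chains with many fluctuations.*

Fix $\gamma\in(0,1)$ and orthonormal vectors $e_1,e_2$. Put $\varepsilon'=(1+\gamma)\varepsilon$ and
$$f_\pm=\varepsilon'\big(\pm\tfrac12e_1+\gamma e_2\big),\qquad g_\pm=\pm e_1-\frac{e_2}{2\gamma}.$$
Then $\langle f_+,g_+\rangle=\langle f_-,g_-\rangle=0$ and $\|f_+-f_-\|=\varepsilon'$. Also,
$$2\|f_\pm\|^2=\frac{\varepsilon^2}{2\theta^2},\qquad\theta:=\frac1{(1+\gamma)\sqrt{1+4\gamma^2}}.$$
We use the radii $(1-\gamma)R$ and $\gamma R$.

In (a), take the modulus $Y/2$ and the pairs
$$(u_1,v_1)=(\varepsilon'g_-,f_-),\qquad(u_2,v_2)=(0,f_+).$$
Since $\langle v_2-v_1,u_2-u_1\rangle=\varepsilon'^2$, they form a seed with $X_0=O(\varepsilon^2)$ and $Y_0=\varepsilon^2/(2\theta^2)$. By (2.4),
$$\tfrac\pi2\mathcal L\sim2\pi(1-\gamma)\theta R/\varepsilon.$$

In (b), take the modulus $\phi_\psi$ and
$$(u_1,v_1)=(f_-,0),\qquad(u_2,v_2)=\big(f_+,\ \psi(\varepsilon'^2)g_+/\varepsilon'\big).$$
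Here $\langle v_2-v_1,u_2-u_1\rangle=\psi(\varepsilon'^2)$ and $\|v_2\|^2=o(\psi(\varepsilon'^2))$. For small $\varepsilon$ this is a seed, with $X_0=\varepsilon^2/(2\theta^2)$ and $Y_0=2\|v_2\|^2$. By Lemma 2.6,
$$\tfrac\pi2\mathcal L\ge(\theta^{2\kappa}-o(1))E_\psi(\varepsilon).$$

In both cases $\Lambda=O(\log(1/\varepsilon))$. Lemma 2.5 produces a chain $(x_i,y_i)$, which we place in $H$, with one $\varepsilon'$-fluctuation of the relevant coordinate in each group. Since $\gamma$ and $\delta$ can be arbitrarily small, the number of groups has the asserted growth.

**Step 2.** *Realization as hierarchical problems.*

The points $x_i$ and $x_i-y_i$ lie in $C$. By (2.1), the assignment $x_i\mapsto x_i-y_i$ is well defined, and is nonexpansive in (a) and a $\psi$-contraction in (b). Extend it by Lemma 2.1 and compose with $P_C$ to obtain $S:C\to C$. Put
$$D_i=\operatorname{conv}\{x_j:j\ge i\}.$$
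These sets decrease. By (2.2), $x_i$ solves $\operatorname{VI}(D_i,I-S)$ with multiplier $y_i$.

**Step 3.** *Every method follows the chain.*

Begin with $T_n=P_{D_1}$ for all $n$. Suppose that the current family consists of projections onto $D_1,\dots,D_i$ and is eventually $P_{D_i}$. Then $\Omega=D_i$, so the outputs converge to $y_i$ in (a) and to $x_i$ in (b).

Choose a time, later than all previously chosen times, at which the output is within $\gamma\varepsilon/2$ of this limit. The outputs up to that time depend on only finitely many $T_n$. Keep those mappings, together with all those kept earlier, and replace the later ones by $P_{D_{i+1}}$.

After the last index, all the chosen outputs occur on a single problem. Each group gives an $\varepsilon$-fluctuation. ∎

For a general nonexpansive $S$, we can also ask directly for an approximate solution. An *$\varepsilon$-method* is a method whose outputs lie in $C$ and, on every problem, are eventually equal to a point $w$ satisfying
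$$\|w-P_\Omega Sw\|\le\varepsilon.$$
A *revision* is a change of output. Let $\mathcal M(\varepsilon)$ be the least worst-case number of revisions among all $\varepsilon$-methods.

**Theorem 3.4** *There are absolute constants $c,K>0$ such that, for sufficiently small $\varepsilon/R$, every $C$ satisfying (i) has*
$$\mathcal M(\varepsilon)\le\exp\big(K\sqrt{R/\varepsilon}\big).$$
*If $C$ is the whole ball and $H$ is infinite-dimensional, then also $\mathcal M(\varepsilon)\ge\exp(c\sqrt{R/\varepsilon})$.*

*Proof* Rescale so that $R=1$, and write $B=I-S$.

**Step 1.** *The lower bound.*

Let $w'=P_\Omega Sw$ and suppose that $\|w-w'\|\le\varepsilon\le1$. Firm nonexpansivity of $P_\Omega$ gives
$$\|(w'-Sw)-y^*\|^2\le\|w-x^*\|^2-\|w'-x^*\|^2\le4\varepsilon.$$
Hence $\|Bw-y^*\|\le3\sqrt\varepsilon$.

Use the construction of Theorem 3.3(a) with threshold $7\sqrt\varepsilon$. At each stage, wait until the method reaches its final output on the current problem. The two outputs belonging to a group must differ. This forces at least $\exp(c/\sqrt\varepsilon)$ revisions.

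**Step 2.** *A method.*

We use recursive regularization, an idea of Allen-Zhu [17]. Put
$$\eta_k=2^k\varepsilon/5,\qquad r_k=4^{-k},\qquad\Omega_n=\bigcap_{i\le n}\operatorname{Fix}(T_i).$$
Let $m\ge0$ be least with $r_{m+1}\le\eta_0$. Then $m=O(\log(1/\varepsilon))$ and $\sum_{k\le m}\eta_k\le2\sqrt{\eta_0}\le1$.

The method maintains anchors $a_0=0,a_1,\dots,a_{m+1}$, of which only $a_0$ is initially defined. At time $n$, it does the following for $k=0,\dots,m$ in turn.

1. It computes the unique solution $x_n^k$ of $\operatorname{VI}(\Omega_n,B_k)$, where $B_kx=Bx+\sum_{l\le k}\eta_l(x-a_l)$.
2. If $a_{k+1}$ is undefined or $\|x_n^k-a_{k+1}\|>r_{k+1}$, it sets $a_{k+1}=x_n^k$ and declares all later anchors undefined.

It then outputs $a_{m+1}$.

For $k\ge1$, the inequalities defining $x_n^k$ and $x_n^{k-1}$, together with monotonicity of $B_{k-1}$, give $\langle x_n^k-a_k,x_n^{k-1}-x_n^k\rangle\ge0$. Thus
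$$\|x_n^k-a_k\|^2+\|x_n^k-x_n^{k-1}\|^2\le\|x_n^{k-1}-a_k\|^2\le r_k^2.\tag{3.11}$$
Also, $\|x_n^0-a_0\|\le r_0$. It follows that $\|x_n^m-a_l\|\le\frac43r_l$ for $l\le m$, and hence $\|B_mx_n^m-Bx_n^m\|\le3\eta_0$. Since $x_n^m=P_{\Omega_n}(x_n^m-B_mx_n^m)$, the output satisfies
$$\|a_{m+1}-P_{\Omega_n}Sa_{m+1}\|\le3\eta_0+2r_{m+1}\le\varepsilon.\tag{3.12}$$

**Step 3.** *Counting revisions.*

While $a_0,\dots,a_k$ remain fixed, $(x_n^k-a_k,B_kx_n^k)$ is a chain. By (3.11), its radii are at most $r_k$ and $4$.

Let $\bar\eta=\sum_{l\le k}\eta_l\in[\eta_k,1]$. For two points $x,x'$, put $X=\|x-x'\|^2$ and $Y=\|B_kx-B_kx'\|^2$. Then $Y\le2\|Bx-Bx'\|^2+2\bar\eta X$, so
$$\langle B_kx-B_kx',x-x'\rangle\ge\tfrac12\|Bx-Bx'\|^2+\bar\eta X\ge\tfrac14Y+\tfrac12\eta_kX.$$
Take the last expression as the modulus. Successive values of $a_{k+1}$ give $r_{k+1}$-fluctuations of the chain. With $X_0=r_k^2/32$ and $Y_0=0$, the Cauchy–Schwarz inequality gives
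$$\mathcal L\le4\sqrt{2r_k^2}\,(\eta_kr_k^2/16)^{-1/2}=16\sqrt{2/\eta_k},$$
and $\Lambda=O(\log(1/\varepsilon))$.

By Lemma 2.3 and Theorem 3.1, $a_{k+1}$ is assigned at most $\exp(O(\eta_k^{-1/2}+\log(1/\varepsilon)))$ times during such a period. Multiplying over $k$ bounds the total number of revisions by
$$\exp\big(O(\varepsilon^{-1/2}+\log^2(1/\varepsilon))\big)=\exp\big(O(\varepsilon^{-1/2})\big).$$
In particular, the output is eventually constant. Letting $n\to\infty$ in (3.12) shows that this is an $\varepsilon$-method. ∎

Two further consequences are immediate.

**Corollary 3.1** *Let $\{w_n\}$ be either sequence in Theorem 3.2, under the corresponding hypotheses, and let $J$ be the integer part of its fluctuation bound. Given $g:\mathbb N\to\mathbb N$, put $\tilde g(n)=n+g(n)$. Then there is $n\le\tilde g^{(J)}(1)$ such that $\|w_i-w_j\|<\varepsilon$ for all $i,j\in[n,n+g(n)]$.*

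*Proof* Otherwise each interval $[\tilde g^{(k)}(1),\tilde g^{(k+1)}(1)]$, $0\le k\le J$, contains a fluctuation. ∎

**Corollary 3.2** *Assume (i). Let $B:C\to H$ be $\eta$-strongly monotone with $\|Bx\|\le M$, but not necessarily continuous. If the closed convex sets $D_n\subset C$ decrease and $x_n$ solves $\operatorname{VI}(D_n,B)$, then, as $\varepsilon\to0$,*
$$J_\varepsilon(\{x_n\})\le\exp\big((\pi+o(1))M/(\eta\varepsilon)\big).$$

*Proof* For $\phi=\eta X$, the computation giving (2.4) yields $\mathcal L(\varepsilon^2/2,0)\le2M/(\eta\varepsilon)$. Apply Lemma 2.3 and Theorem 3.1. ∎

**Remark 3.1** The exponential growth comes from the absence of an objective function. Suppose that $I-S$ is the gradient of a convex function $f$ on $H$ and is $2$-Lipschitz. Along a chain we then have $f(x_j)-f(x_i)\ge\frac14\|y_j-y_i\|^2$ for $i<j$, so the multipliers have only $O(R^2/\varepsilon^2)$ fluctuations.

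**Remark 3.2** The results relate to earlier work as follows.

(a) Theorem 3.2 covers the constraints of [1] without assuming consistency of (1.2), asymptotic regularity or an error bound. It requires $C$ to be bounded and concerns (3.8) rather than the extragradient scheme of [1]. For general nonexpansive $S$, it does not assert convergence of $x_n$ itself.

(b) Suppose that $\|Sx-Sx'\|\le r/(1+r)$, where $r=\|x-x'\|$. This corresponds to the gauge $\psi(t)=t-t/(1+\sqrt t)^2$, for which $E_\psi(\varepsilon)\asymp\varepsilon^{-1/2}$. Corollary 3.1 then uses $\exp(O(\varepsilon^{-1/2}))$ iterations of $\tilde g$. The rate for the implicit scheme in [9, Theorem 3.6] uses a recursion of depth of order $\varepsilon^{-2}\log(1/\varepsilon)$, each level of which applies a rate of metastability to the preceding one. The results of [9] allow more general spaces, gauges and parameters.

(c) For a constant modulus $\phi\equiv\varepsilon$ and $X_0=Y_0=0$, Theorem 3.1 gives $\log\mathcal N\sim\pi MR/\varepsilon$. This case reflects the classical logarithmic growth of triangular truncation [18], with its known constant $1/\pi$ [19]. The new content is the law for an arbitrary modulus and its consequences for hierarchical problems.

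(d) The bounds in [7, 10, 11] assume strong monotonicity or linear stability. For a fixed strict contraction, $\mathcal L$ and $\Lambda$ both have order $\log(1/\varepsilon)$. Theorem 3.1 then gives a polynomial bound but does not identify its exponent.
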